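# OPTIMAL BOOTSTRAP APPROXIMATIONS FOR DENSITY ESTIMATORS WITH LOCAL PLUG-IN BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

We determine how accurately the distribution of a Studentized kernel density estimator can be estimated when its bandwidth comes from a local plug-in rule. The density lies in a sufficiently large Hölder ball of order $s>2$ near the point of interest, where it and its second derivative are bounded away from zero. The kernel is infinitely differentiable and compactly supported, with nonzero curvature at the origin. The pilot bandwidths are nonrandom, that for the second derivative being of size $n^{-d}$ with $0<d<1/5$. For every such $s$ and $d$ we find the exact minimax rate in Kolmogorov distance. It is attained by a smoothed bootstrap that recomputes the bandwidth in each resample. The worst-case error of the ordinary bootstrap is never of smaller order than $n^{-6/25}$, whether or not the bandwidth is recomputed. For $s=4$ and suitable $d$ the smoothed bootstrap achieves $n^{-74/225}$, and the best exponent tends to $37/50$ as $s$ increases. The Normal approximation is rate optimal if and only if $s\le4$ and $1/(2s+1)\le d\le 3/\{5(s+1)\}$. A version of the method that needs only an upper bound on $s$ loses at most a factor $(\log n)^2$, and can also be used to set confidence intervals for the density itself.

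*AMS subject classifications.* Primary 62G09; secondary 62G07, 62G15, 62G20.

*Key words and phrases.* Confidence interval, Edgeworth expansion, kernel methods, minimax rate, plug-in rules, smoothed bootstrap.

## 1. Introduction.

A bootstrap method estimates the distribution of a statistic by computing that distribution under an estimate of the population. Its accuracy depends on which features of the population affect the distribution, and on how well the resampling scheme reproduces them. For a Studentized mean these features are moments, and the empirical distribution serves well. For a sample quantile they include the density, and smoothing before resampling improves the rate of convergence.

We study this question for a kernel density estimator $\hat f(x|\hat h)$. Here $\hat h$ is the local plug-in bandwidth, obtained by substituting pilot estimators of $f(x)$ and $f''(x)$ into the formula for the optimal bandwidth $h_0$. Hall and Kang (2001) found that the distribution of $\hat f(x|\hat h)$ departs from Normality through two terms. One is due to the bias of the pilot estimator of $f''(x)$, and the other to its stochastic error. The best compromise between them leaves an error of size $n^{-6/25}$. The ordinary bootstrap misses the bias term, and they concluded that recomputing $\hat h$ in each resample brings no general gain in order of accuracy.

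That work leaves open whether the obstacle lies in the ordinary bootstrap or in the problem. We answer this in the minimax sense. Suppose that $f$ has Hölder smoothness $s>2$ near $x$, with $f(x)$ and $|f''(x)|$ bounded away from zero. Suppose also that the pilot bandwidths are nonrandom, that for $f''$ being of size $n^{-d}$ with $0<d<1/5$. Under the conditions on the kernel and the Hölder ball given in Section 3, the best possible rate for estimating the distribution of the Studentized estimator is $n^{-\gamma}$, where

$$
\gamma=\frac{s-2}{2s+1}+\min\Bigl\{\frac35-3d,\ p\Bigl(d-\frac1{2s+1}\Bigr)_+\Bigr\},\qquad p=\min(s-2,2). \tag{1.1}
$$

This rate is attained by resampling from a smooth estimate of $f$ and recomputing the bandwidth in each resample.

By comparison, the Normal approximation and the ordinary bootstrap have worst-case error of size $n^{-\gamma_0}$, where $\gamma_0=\min(pd,\frac35-3d)\le\frac6{25}$. When $s=4$ and $\frac19\le d\le\frac3{25}$ we have $\gamma=\gamma_0$, so there the negative conclusion of Hall and Kang holds for every conceivable method. When $s=4$ and $d$ lies outside that interval, and for all $d$ when $s>4$, the smoothed bootstrap gains a power of $n$.

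Our arguments do not use the expansions of Hall and Kang. We obtain error terms of the same sizes as theirs, but different polynomials; see Remarks 3.1 and 3.4. We ask more smoothness of the kernel than they do, and less of the density. Global bandwidth rules are not treated.

Edgeworth expansions with nonrandom bandwidths were developed by Hall (1991) and Calonico, Cattaneo and Farrell (2018). Empirical global bandwidths were studied by Neumann (1995) in regression and by Imai and Nishiyama (2022) in density estimation. The latter authors extend Hall and Kang's global plug-in expansion to higher order. Hall, DiCiccio and Romano (1989) and Janas (1993) showed the benefits of smoothing the bootstrap for quantiles. Resampling from an oversmoothed fit, in order to capture bias, appears in Härdle and Marron (1991) and Cao-Abad (1991). Beran (1982) judged the bootstrap by minimax risk for statistics that converge at rate $n^{-1/2}$. We know of no earlier minimax result for the distribution of a plug-in density estimator.

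The methods are described in Section 2 and the theorems are stated in Section 3. Section 4 tabulates the rates, and Section 5 contains the proofs.

## 2. Methodology.

**2.1. *The local plug-in estimator.*** Let $\mathcal X=\{X_1,\dots,X_n\}$ be a random sample from $f$, and put

$$
\hat f(x|h)=\frac1{nh}\sum_{i=1}^nK\Bigl(\frac{x-X_i}h\Bigr),\qquad \kappa=\int K^2,\qquad \kappa_2=\int u^2K(u)\,du .
$$

The optimal bandwidth, and its plug-in version with pilot bandwidths $h_1$ and $h_2$, are

$$
h_0=\Bigl\{\frac{\kappa f(x)}{n\kappa_2^2f''(x)^2}\Bigr\}^{1/5},\qquad 
\hat h=\Bigl\{\frac{\kappa \hat f(x|h_1)}{n\kappa_2^2\hat f''(x|h_2)^2}\Bigr\}^{1/5}. \tag{2.1}
$$

Let $\mu=\mu(f)$ and $\sigma_0^2$ be the mean and variance of $\hat f(x|h_0)$. As in Hall and Kang (2001), scale is estimated by

$$
\hat\sigma(x|h)^2=\frac1{nh}\int K(u)^2\bar f(x-hu)\,du-\frac1n\Bigl\{\int K(u)\bar f(x-hu)\,du\Bigr\}^2, \tag{2.2}
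$$

with $\bar f=\hat f(\cdot|\hat h)$. We wish to estimate $G_n(z|f)=P_f(T\le z)$, where

$$
T=\{\hat f(x|\hat h)-\mu\}/\hat\sigma(x|\hat h).
$$

If a bandwidth or a scale estimate fails to be positive and finite, the statistic concerned is set to zero.

**2.2. *The ordinary bootstrap.*** Draw a resample from $\mathcal X$ with replacement, and mark quantities computed from it by an asterisk. Let $\hat\sigma_1^*$ and $\hat\sigma_2^*$ be given by (2.2) with $\bar f=\hat f^*(\cdot|\hat h)$ and $\bar f=\hat f^*(\cdot|\hat h^*)$, respectively. Hall and Kang approximate $G_n$ by the conditional distribution of

$$
T_j^*=\frac{\hat f^*(x|\hat h)-\hat f(x|\hat h)}{\hat\sigma^*_j(x|\hat h)}\qquad\text{or}\qquad 
U_j^*=\frac{\hat f^*(x|\hat h^*)-\hat f(x|\hat h)}{\hat\sigma^*_j(x|\hat h^*)},\qquad j=1,2 .
$$

**2.3. *The smoothed bootstrap.*** Fix $a>0$, and let $I=[x-a,x+a]$ and $I'=[x-\frac a2,x+\frac a2]$. Let $\check f$ be an estimator of $f$ on $I'$. Extend it to a density by placing the remaining mass anywhere outside $I'$, and put

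$$
\hat G_n(z)=G_n(z|\check f). \tag{2.3}
$$

Thus we draw $n$ observations from $\check f$, recompute the bandwidth, the estimator and its scale, and center at $\mu(\check f)$. The centering uses the value of $h_0$ that belongs to $\check f$. If the extension is impossible, or if $\check f(x)\check f''(x)=0$, we take $\hat G_n=\Phi$, the standard Normal distribution function. We consider two choices of $\check f$.

*Kernel version.* Let $b=n^{-1/(2s+1)}$, and put $\check f(y)=(nb)^{-1}\sum_iL\{(y-X_i)/b\}$. Here $L$ is infinitely differentiable and supported in $[-1,1]$, with $\int L=1$ and $\int u^jL(u)\,du=0$ for $1\le j<s$.

*Wavelet version.* This is the thresholded estimator of Donoho, Johnstone, Kerkyacharian and Picard (1996), with a slightly larger threshold. Fix an integer $s_0\ge5$. Take a compactly supported orthonormal wavelet basis with $s_0$ continuous derivatives and vanishing moments up to order $s_0$ [Daubechies (1992)]. Choose the coarsest level $j_0$ so that all basis functions whose supports meet $I'$ are supported in $I$. Form $\check f$ from the empirical scaling coefficients at level $j_0$, together with those empirical wavelet coefficients, at levels $j\ge j_0$ with $2^j\le n^{1/5}$, that exceed $n^{-1/2}\log n$ in absolute value. This version does not depend on $s$.

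## 3. Main theoretical results.

**3.1. *Theoretical approximations to distributions.*** For $s>2$ let $k$ be the largest integer strictly less than $s$. Let $\mathcal F=\mathcal F(s,a,B)$ be the class of densities $f$ such that, on $I$,

- $f$ and its first $k$ derivatives are bounded by $B$;
- $|f^{(k)}(y)-f^{(k)}(y')|\le B|y-y'|^{s-k}$;
- $f\ge1/B$ and $|f''(x)|\ge1/B$.

Nothing is assumed outside $I$. By conditions (A) we mean the following. The kernel $K$ is a symmetric, infinitely differentiable probability density supported in $[-1,1]$, with $K''(0)\ne0$. The pilot bandwidths are nonrandom, with $h_1\asymp n^{-1/5}$ and $h_2\asymp n^{-d}$, where $0<d<\frac15$.

Define $\ell=n^{-1/5}$, $r=\ell/h_2$, $\iota=\operatorname{sgn}f''(x)$, and

$$
\beta=\beta(f)=\frac{E\hat f''(x|h_2)-f''(x)}{f''(x)},\qquad 
\chi=\chi(f)=\frac{\kappa_2K''(0)}{\kappa}\Bigl(\frac{h_0}{h_2}\Bigr)^3 .
$$

Uniformly in $\mathcal F$ we have $\beta=O(h_2^p)$ and $|\chi|\asymp r^3$. For $f,g\in\mathcal F$ put

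$$
\varrho(f,g)=\sup_I|f-g|+\sup_{|y-x|\le\ell\log n}|f''(y)-g''(y)|+|\beta(f)-\beta(g)| .
$$

Write $\phi=\Phi'$, and let $\|\cdot\|$ denote the supremum over $z$.

**THEOREM 3.1** (Expansion and stability). *Assume* (A), *and let $s>2$. Then, uniformly in $z$ and $f\in\mathcal F$,*

$$
G_n(z|f)=\Phi(z)+\tfrac25\bigl\{\iota\beta+\chi\,(z+\tfrac12\iota)\bigr\}\phi(z)+o(h_2^p+r^3). \tag{3.1}
$$

*Moreover, there is a constant $C$ such that, for all large $n$ and all $f,g\in\mathcal F$,*

$$
\|G_n(\cdot|f)-G_n(\cdot|g)\|\le C\bigl[\,|\beta(f)-\beta(g)|+\{|\beta(f)|+r^3+\ell^2\}\varrho(f,g)+n^{-1}\bigr]. \tag{3.2}
$$

**REMARK 3.1** (Comparison with the earlier expansion). For $s=4$ the two terms in (3.1) have the same sizes as those in formula (3.6) of Hall and Kang (2001), but the polynomials differ. One source of the difference is a change of sign between their (5.9) and (5.13), on the one hand, and their (5.14) on the other. The sign of the bias term in (3.1) is easy to check. If $f''(x)>0$ and $\beta>0$, then $\hat h$ tends to be too small. The positive bias of the estimator is then reduced, and $P(T\le z)$ increases.

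**REMARK 3.2** (Role of stability). The remainder in (3.1) may be far larger than the bootstrap error that we shall obtain, so matching leading terms would not suffice. Result (3.2) controls all terms down to order $n^{-1}$ at once.

**3.2. *Bootstrap approximations.*** Define

$$
\eta_n=b^{s-2},\qquad M_n=\min\{1,(h_2/b)^p\},\qquad R_n=\eta_n(r^3+M_n).
$$

Then $R_n\asymp n^{-\gamma}$, with $\gamma$ as in (1.1). The following is our main result.

**THEOREM 3.2** (Minimax rate). *Assume* (A), *and let $s>2$.*

(i) *For the kernel version of the smoothed bootstrap, and each $q\ge1$,*

$$
\sup_{f\in\mathcal F}E_f\|\hat G_n-G_n(\cdot|f)\|^q=O(R_n^q).
$$

(ii) *If $B$ is sufficiently large, given $s$ and $a$, then there is $c>0$ such that, for all large $n$ and every estimator $\tilde G$ based on $\mathcal X$,*

$$
\sup_{f\in\mathcal F}P_f\{|\tilde G-G_n(0|f)|\ge cR_n\}\ge c .
$$

**REMARK 3.3** (Explanation of the rate). The quantity $\eta_n$ is the optimal rate for estimating $f''(x)$ [Stone (1980)]. The term $\eta_nr^3$ is the cost of estimating $\chi$, which depends on $f''(x)$ through $h_0$. The term $\eta_nM_n$ is the cost of estimating $\beta$. Part (ii) shows that both costs are unavoidable, even at the single point $z=0$.

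The next result describes the ordinary bootstrap. Let $Y_1$ denote the value of $-\sigma_0^{-1}h\,(\partial/\partial h)\{\hat f(x|h)-E\hat f(x|h)\}$ at $h=h_0$. It is asymptotically Normal, with mean zero and variance $\kappa^{-1}\int u^2K'(u)^2du>0$.

**THEOREM 3.3** (Ordinary bootstrap). *Assume* (A), *and let $f\in\mathcal F$ with $s>2$. Then, uniformly in $z$ and for $j=1,2$,*

$$
P(T_j^*\le z|\mathcal X)=\Phi(z)+o_p(h_2^2+r^3), \tag{3.3}
$$

$$
P(U_j^*\le z|\mathcal X)=\Phi(z)+\tfrac25\chi\{(1-\iota Y_1)z+\tfrac12\iota\}\phi(z)+o_p(h_2^2+r^3). \tag{3.4}
$$

**REMARK 3.4** (The ordinary bootstrap misses both terms). These formulae differ from (3.7) and (3.8) of Hall and Kang (2001). Given $\mathcal X$, the statistic $T_j^*$ has a fixed bandwidth, so its distribution contains no term of size $r^3$. The error for $U_j^*$ has leading term $-\frac25\iota(\beta+\chi Y_1z)\phi(z)$. The variable $Y_1$ appears because the resampling scheme inherits the slope of $\hat f(x|h)$ as a function of $h$, and the noise in that slope is as large as its mean.

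If $B$ is large then $\mathcal F$ contains densities with $|\beta|\asymp h_2^p$. An example is a quadratic plus a multiple of $|y-x|^{p+2}$. For such densities the Normal approximation and all four ordinary bootstrap methods have error of exact order $h_2^p+r^3\asymp n^{-\gamma_0}$, in probability.

**REMARK 3.5** (When improvement is possible). Direct comparison shows that $\gamma\ge\gamma_0$, with equality if and only if

$$
s\le4\quad\text{and}\quad\frac1{2s+1}\le d\le\frac3{5(s+1)} .
$$

In these cases no method improves on the worst-case order of the Normal approximation. In all others the smoothed bootstrap improves on it, and on the ordinary bootstrap, by a power of $n$.

Knowledge of $s$ can be dispensed with at a logarithmic price. For $0<\alpha<1$ put $\hat v_\alpha=\inf\{z:\hat G_n(z)\ge\alpha\}$.

**THEOREM 3.4** (Unknown smoothness). *Assume* (A), *let $2<s\le s_0$, and use the wavelet version of the smoothed bootstrap. There is a constant $C$ such that, for all $\lambda>0$,*

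$$
\sup_{f\in\mathcal F}P_f\{\|\hat G_n-G_n(\cdot|f)\|>CR_n(\log n)^2\}=O(n^{-\lambda}).
$$

*The interval $(-\infty,\hat f(x|\hat h)-\hat v_{1-\alpha}\hat\sigma(x|\hat h)]$ covers $\mu$ with probability $\alpha+O\{R_n(\log n)^2\}$, uniformly in $\mathcal F$.*

Finally, the target may be the density itself.

**THEOREM 3.5** (The density as location parameter). *Replace $\mu(f)$ by $f(x)$ in $T$, and hence $\mu(\check f)$ by $\check f(x)$ in* (2.3). *Then Theorems* 3.2(i) *and* 3.4 *hold, under their respective conditions, with $f(x)$ in place of $\mu$ and $R_n+\ell\eta_n$ in place of $R_n$. If $s\le29/2$ then $R_n+\ell\eta_n=O(R_n)$.*

**REMARK 3.6** (No undersmoothing is needed). The bias of the estimator is as large as its standard deviation, and it depends on $f''(x)$. Nevertheless the rate in Theorem 3.5 is faster than $\eta_n$ whenever $d>1/(2s+1)$. The reason is that, at the bandwidth $h_0$, the ratio of bias to standard deviation converges to $\frac12\iota$ for every $f\in\mathcal F$. We do not claim a lower bound for this target.

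## 4. Numerical properties.

Table 1 evaluates the exponents in Theorems 3.2 and 3.3. The value $d=\frac19$ is the usual choice for estimating $f''(x)$. The entries describe asymptotic rates, and we have not studied finite-sample performance.

**TABLE 1.** *Exponents for the ordinary bootstrap* ($\gamma_0$) *and the smoothed bootstrap* ($\gamma$)

| $s$ | $\gamma_0$ at $d=1/9$ | $\gamma$ at $d=1/9$ | Largest $\gamma_0$ | Largest $\gamma$ | $d$ giving largest $\gamma$ |
|---|---|---|---|---|---|
| 3 | 0.111 | 0.143 | 0.150 | 0.186 | 0.186 |
| 4 | 0.222 | 0.222 | 0.240 | 0.329 | 0.164 |
| 6 | 0.222 | 0.376 | 0.240 | 0.455 | 0.151 |
| 8 | 0.222 | 0.458 | 0.240 | 0.522 | 0.144 |
| $s\to\infty$ | 0.222 | 0.722 | 0.240 | 0.740 | 0.120 |

For $s\ge4$ the largest value of $\gamma$ is $\frac6{25}+\frac{5s-16}{5(2s+1)}$, attained at $d=\frac3{25}+\frac2{5(2s+1)}$.

## 5. Derivations of theorems.

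**5.1. *Preliminary lemmas.*** Throughout, $n$ is large, $C$ and $c$ denote positive constants, and all bounds are uniform in $f\in\mathcal F$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. "With high probability" means with probability $1-O(n^{-\lambda})$ for all $\lambda>0$. We write $W\prec a_n$, or $W=O_\prec(a_n)$, if for each $\varepsilon>0$ we have $|W|\le n^\varepsilon a_n$ with high probability. The following relations are elementary:

$$
h_2^2\le h_2^p\le M_n,\qquad \ell^2=r^2h_2^2,\qquad r^3+M_n\ge(\ell/b)^{6/5},\qquad R_n\ge n^{-37/50}. \tag{5.1}
$$

For the third, when $h_2\le b$, take the geometric mean of $r^3$ and $(h_2/b)^2$ with weights $\frac25$ and $\frac35$. Note also that $|f''(x+u)+f''(x-u)-2f''(x)|\le C|u|^p$ for $|u|\le a$.

Call a nonrandom quantity $A=A_n(f)$ *regular* if

$$
|A(f)|\le C\quad\text{and}\quad|A(f)-A(g)|\le C\varrho(f,g)\qquad\text{for all } f,g\in\mathcal F .
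$$

Sums and products of regular quantities are regular. So are Lipschitz functions of them, and bounded sequences that do not depend on $f$. In particular, $f(x)^{\pm1}$, $f''(x)^{\pm1}$, $(h_0/\ell)^{\pm1}$ and $\beta$ are regular. If $Q$ is Lipschitz and compactly supported, the substitution $v=h_0u/\ell$ shows that $\int Q(u)f^{(j)}(x-h_0u)\,du$ is regular for $j=0,2$.

A *local sum* is a variable of the form

$$
S=\ell^2A\sum_{i=1}^n\Bigl\{Q\Bigl(\frac{x-X_i}h\Bigr)-EQ\Bigl(\frac{x-X_i}h\Bigr)\Bigr\},
$$

where $A$ is regular, $Q$ is a fixed function in $C_c^\infty$, and $h$ is $h_0$ or $h_1$. Write $\hat f''(x|h_2)/f''(x)=1+U$. Then $U=\beta+V$, where

$$
V=\frac{\ell^2r^3}{f''(x)}\sum_{i=1}^n\Bigl\{K''\Bigl(\frac{x-X_i}{h_2}\Bigr)-EK''\Bigl(\frac{x-X_i}{h_2}\Bigr)\Bigr\}.
$$

Since $n=\ell^{-5}$, Rosenthal's inequality gives $\|S\|_q=O(1)$ and $\|V\|_q=O(r^{5/2})$ for each $q$. Hence $\|U\|_q=O(n^{-c_0})$, where $c_0=\min\{pd,\frac12(1-5d)\}<\frac25$.

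For even $Q\in C_c^\infty$ put

$$
F_Q(t)=\frac{e^t}{nh_0}\sum_{i=1}^nQ\Bigl\{\frac{e^t(x-X_i)}{h_0}\Bigr\},\qquad \mathcal MQ(u)=\{uQ(u)\}' .
$$

Then $F_Q'=F_{\mathcal MQ}$, and $\mathcal MQ$ is even with zero integral. Taylor's formula gives

$$
EF_Q(0)=f(x)\int Q+h_0^2\int\tilde Q(u)f''(x-h_0u)\,du,\qquad \tilde Q(u)=\int_{|u|}^\infty(v-|u|)Q(v)\,dv, \tag{5.2}
$$

and $\int\tilde Q=\frac12\int u^2Q(u)\,du$. Consequently

$$
F_Q(0)=f(x)\int Q+\ell^2(A_Q+S_Q), \tag{5.3}
$$

where $A_Q$ is regular and $S_Q$ is a local sum. The same representation holds for $\hat f(x|h_1)$. By (5.2) and (2.1), with $A$ and $A'$ regular,

$$
nh_0\sigma_0^2=\kappa f(x)-h_0f(x)^2+\ell^2A,\qquad \sigma_0=\kappa_2h_0^2|f''(x)|(1+\ell A'). \tag{5.4}
$$

Thus $Z=\{F_K(0)-\mu\}/\sigma_0$ is a local sum with unit variance. Also $F_{\mathcal MK}(0)/\sigma_0=Y_1+m$, where $Y_1$ is the local sum introduced before Theorem 3.3, and $m$ is regular. Put $Y=Y_1-\frac12Z$.

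**LEMMA 5.1.** *We have $T=Z+P+O_\prec(n^{-2})$, where*

$$
P=\tfrac25U(Y+m)+U^2P_1+\ell UP_2+\ell^2P_3 . \tag{5.5}
$$

*Here $P_1,P_2,P_3$ are polynomials, of fixed degree and with regular coefficients, in $U$ and a fixed number of local sums. In particular, $\|P\|_q=O(n^{-c_0})$ for each $q$.*

**PROOF.** Let $\mathcal P$ denote a generic polynomial of the type described, and let $\approx$ denote equality up to $O_\prec(n^{-2})$. By (2.1),

$$
\tau\equiv\log(h_0/\hat h)=\tfrac25\log|1+U|-\tfrac15\log\{\hat f(x|h_1)/f(x)\}\approx\tfrac25U+U^2\mathcal P+\ell^2\mathcal P .
$$

So $\tau\prec n^{-c_0}$. For $|t|\le1$, each derivative of $F_Q$ is bounded by $C/\ell$. Hence $F_Q(\tau)$ equals its Taylor polynomial at zero, up to an error smaller than any prescribed power of $n^{-1}$, provided the degree is a large enough constant. Apply (5.3) to the coefficients of this polynomial. For $Q=K$ we obtain

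$$
\{\hat f(x|\hat h)-\mu\}/\sigma_0\approx Z+\tau(Y_1+m)+\tau^2\mathcal P .
$$

With $*$ denoting convolution, (2.2) states that $n\hat h\,\hat\sigma(x|\hat h)^2=F_{K^2*K}(\tau)-\hat hF_{K*K}(\tau)^2$. The right-hand side is $\approx\kappa f(x)-h_0e^{-\tau}f(x)^2+\ell^2\mathcal P$. Therefore, by (5.4),

$$
\hat\sigma(x|\hat h)^2/\sigma_0^2\approx e^\tau(1+\ell\tau\mathcal P+\ell^2\mathcal P). \tag{5.6}
$$

Expanding the inverse square root of (5.6) and multiplying out gives (5.5). □

Let $\xi$ be the vector consisting of $Z$ (listed first), $Y_1$, the other local sums in Lemma 5.1, and $V$.

**LEMMA 5.2.** *Consider a joint cumulant of order $k\ge2$ of the components of $\xi$, in which $V$ occurs $j$ times. It is a regular multiple of $\ell^{2(k-2)}r^{3j}$ if $j<k$, and of $\ell^{2(k-2)}r^{3k-1}$ if $j=k$. Furthermore,*

$$
\begin{gathered}
m=-\iota+o(1),\qquad \operatorname{cov}(Y,Z)=o(1),\\
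\operatorname{cov}(V,Z)=\iota\chi+o(r^3),\qquad \operatorname{cov}(V,Y)=-\tfrac12\iota\chi+o(r^3).
\end{gathered} \tag{5.7}
$$

**PROOF.** The cumulant is a regular multiple of $n\ell^{2k}r^{3j}$ times a joint cumulant of kernel functions of the single observation $X_1$. The latter cumulant is a sum of products of moments. A moment involving at least one factor $Q\{(x-X_1)/h\}$ is a regular multiple of $\ell$, as is seen by substituting $X_1=x-\ell v$. A moment of $K''\{(x-X_1)/h_2\}$ alone is a regular multiple of $h_2=\ell/r$. This proves the first assertion.

The limit of $m$ follows from (5.2), (5.4) and $\int u^2\mathcal MK=-2\kappa_2$. Since $\int K\,\mathcal MK=\frac12\kappa$, we have $\operatorname{cov}(Y_1,Z)\to\frac12$. For $Q=K$ or $\mathcal MK$,

$$
\operatorname{cov}\{V,F_Q(0)/\sigma_0\}=\frac{\int Q(u)K''(uh_0/h_2)f(x-h_0u)\,du+O(h_2)}{nh_2^3f''(x)\sigma_0}=\iota\chi\int Q+o(r^3),
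$$

where the last step uses (2.1) and (5.4). These results give (5.7). □

**5.2. *Proof of Theorem* 3.1.** The theorem follows at once from the next lemma and (5.1).

**LEMMA 5.3.** *There are polynomials $q_1,q_2,q_3$, of fixed degree and with regular coefficients, such that uniformly in $z$,*

$$
G_n(z|f)=\Phi(z)+\{\beta q_1(z)+r^3q_2(z)+\ell^2q_3(z)\}\phi(z)+O(n^{-1}). \tag{5.8}
$$

*Coefficient by coefficient, $q_1=\frac25\iota+o(1)$ and $r^3q_2=\frac25\chi(z+\frac12\iota)+o(r^3)$.*

**PROOF.** Put $T_0=Z+P$ and $\delta=c_0/4<\frac1{10}$. Steps 1 and 2 follow the classical delta method; compare Bhattacharya and Ghosh (1978). Step 3 uses the splitting and integration by parts technique found in Bally and Caramellino (2016).

*Step 1: small $t$.* Let $|t|\le n^\delta$. By Lemma 5.1, for a sufficiently large fixed $J$,

$$
Ee^{itT_0}=\sum_{j=0}^J\frac{(it)^j}{j!}E(P^je^{itZ})+O(|t|n^{-2}). \tag{5.9}
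$$

The vector $\xi$ is a sum of $n$ independent and identically distributed centered vectors. Each is bounded by $C\ell^2$ and has second moment $O(n^{-1})$. Hence $\mathcal K(\zeta)=\log Ee^{\zeta\cdot\xi}$ is analytic, and bounded by $C\ell^{-4}$, on the complex polydisc of radius $\ell^{-2}$. By Cauchy's inequalities, its derivatives of order $k$ are $O(\ell^{2k-4})$ on the polydisc of half that radius.

Each $E(P^je^{itZ})$ is a linear combination of partial derivatives of $e^{\mathcal K}$ at $(it,0,\dots,0)$. Each such derivative equals $e^{\mathcal K}$ times a polynomial in the derivatives of $\mathcal K$. Expand $\mathcal K$ and its derivatives in powers of $it$ to a high fixed order. The coefficients are cumulants of $\xi$. Since $\mathcal K(it,0,\dots,0)+\frac12t^2=O(\ell^2|t|^3)$, and $\ell^2|t|^3\le n^{-1/10}$, the exponential of this quantity may be expanded too. We obtain

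$$
Ee^{itT_0}=e^{-t^2/2}\{1+\Pi(it)\}+O(|t|n^{-2}), \tag{5.10}
$$

where $\Pi$ is a polynomial of fixed degree with $\Pi(0)=0$. Its coefficients are fixed polynomials in $\beta$, $\ell$, $m$, the coefficients of $P_1,P_2,P_3$, and the cumulants of $\xi$.

*Step 2: structure of $\Pi$.* Consider first the terms of $\Pi$ that involve $\ell^2P_3$ or a cumulant of order at least three. By Lemma 5.2 their sum has the form $\ell^2\Pi_3$, where $\Pi_3$ has regular coefficients.

The remaining terms are those that would arise if $\xi$ were Normal and $P_3$ were zero. Each contains at least one factor $U=\beta+V$, and so contains either $\beta$ or a covariance involving $V$. Collect the terms containing $\beta$ into $\beta\Pi_1$, and the others into $r^3\Pi_2$. By Lemma 5.2, $\Pi_1$ and $\Pi_2$ have regular coefficients.

A term arising from two or more factors $U$ contains either $\operatorname{var}V=O(r^5)$, or two factors each of which is $\beta$ or is $O(r^3)$. It therefore contributes $o(1)$ to $\Pi_1$ or $\Pi_2$. So does a term arising from $\ell UP_2$. What is left is $\frac25it\,e^{t^2/2}E\{U(Y+m)e^{itZ}\}$, computed for Normal $\xi$. This equals

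$$
\tfrac25it\bigl[\{\beta+it\operatorname{cov}(V,Z)\}\{m+it\operatorname{cov}(Y,Z)\}+\operatorname{cov}(V,Y)\bigr].
$$

By (5.7), coefficient by coefficient,

$$
\Pi_1=-\tfrac25\iota\,(it)+o(1),\qquad r^3\Pi_2=-\tfrac25\chi\{\tfrac12\iota\,(it)+(it)^2\}+o(r^3). \tag{5.11}
$$

*Step 3: large $t$.* We show that, for each $k\ge1$,

$$
|Ee^{itT_0}|\le C_k|t|^{-k}+Cn^{-2}. \tag{5.12}
$$

Choose a probability density $w\in C_c^\infty(-1,1)$ with $\int w^2K'^2>0$. Since $f\ge1/B$ on $I$, the density $f$ is a mixture in which the component $h_0^{-1}w\{(x-\cdot)/h_0\}$ has weight $\vartheta=h_0/(B\sup w)$. Generate the sample from this mixture. Write the observations from that component as $x-h_0u_i$, for $1\le i\le N$. With high probability the event $\mathcal E=\{\frac12n\vartheta\le N\le2n\vartheta\}$ occurs, and on this event $N\asymp\ell^{-4}$.

Let $E'$ denote expectation given the component labels and the other observations. Under $E'$ the $u_i$ are independent with density $w$. Define

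$$
\partial=\ell^2\sum_{i\le N}w(u_i)K'(u_i)\frac{\partial}{\partial u_i},\qquad H=\ell^2\sum_{i\le N}(2w'K'+wK'')(u_i).
$$

Integration by parts gives $E'(\partial F)=-E'(HF)$ for smooth functions $F$ of the $u_i$. The summands of $H$ are bounded and have mean $\int(w^2K')'=0$. So on $\mathcal E$ all conditional moments of $H$ are bounded.

Regard $H$, or any local sum, as a function of the $u_i$. It is a constant plus $\ell^2\sum_iv(u_i)$, where each derivative of $v$ is bounded uniformly in $n$. For $j\ge1$ its image under $\partial^j$ is therefore $O(\ell^{2j+2}N)=O(1)$ on $\mathcal E$. Similarly $\partial^jV=O(r^3)$. By (5.5), $\partial P\prec n^{-c}$ for some $c>0$. Moreover

$$
\partial Z=\frac{\ell^2}{nh_0\sigma_0}\sum_{i\le N}w(u_i)K'(u_i)^2,
$$

and the factor before the sum is of size $\ell^4$. By Hoeffding's inequality there is $c_*>0$ such that $\Gamma\equiv\partial T_0\ge2c_*$ with high probability.

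Let $\Theta$ be a smooth function with values in $[0,1]$, equal to 0 on $(-\infty,c_*]$ and to 1 on $[2c_*,\infty)$. Put $\mathcal LF=\partial(F/\Gamma)+HF/\Gamma$. Use the identity $\partial e^{itT_0}=it\Gamma e^{itT_0}$ and integrate by parts $k$ times. This gives

$$
E'\{\Theta(\Gamma)e^{itT_0}\}=(-it)^{-k}E'\{e^{itT_0}\mathcal L^k\Theta(\Gamma)\}.
$$

The variable $\mathcal L^k\Theta(\Gamma)$ vanishes when $\Gamma<c_*$. On $\mathcal E$ it is bounded by a fixed polynomial in $|H|$ and $|\xi|$, and so its expectation over $\mathcal E$ is bounded. Since $\mathcal E$ occurs and $\Theta(\Gamma)=1$ with high probability, (5.12) follows.

*Step 4: inversion.* For $k\ge1$, $(it)^ke^{-t^2/2}$ is the Fourier–Stieltjes transform of $-He_{k-1}\phi$, where $He_k$ is the $k$th Hermite polynomial. Define $q_j$ from $\Pi_j$ by this correspondence, and let $\Psi$ be the right-hand side of (5.8) without its remainder. Then $\Psi'$ is bounded. Esseen's smoothing inequality [Petrov (1995), Chapter 5] states that

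$$
\|P(T_0\le\cdot)-\Psi\|\le C\int_{-n}^n\bigl|Ee^{itT_0}-e^{-t^2/2}\{1+\Pi(it)\}\bigr|\frac{dt}{|t|}+\frac Cn\|\Psi'\| .
$$

Use (5.10) for $|t|\le n^\delta$, and (5.12) with $k\delta\ge1$ elsewhere. The right-hand side is $O(n^{-1})$. By Lemma 5.1 and the boundedness of $\Psi'$, we may replace $T_0$ by $T$. The limits of $q_1$ and $q_2$ follow from (5.11). □

**5.3. *Proofs of Theorems* 3.2(i) *and* 3.4.** Put $D=\check f-f$, and define

$$
\begin{aligned}
\nu(D)&=\sup_{I'}|D|+\sup_{|y-x|\le b}|D''(y)|,\\
\Lambda(D)&=\int K(u)\{D''(x-h_2u)-D''(x)\}\,du,\\
\Omega(D,h)&=\sup_{|u|\le h}|D''(x+u)+D''(x-u)-2D''(x)| .
\end{aligned}
$$

**LEMMA 5.4.** *For the kernel version, for each $q$ and each nonrandom $h\le b$,*

$$
\|\nu(D)\|_q\le C\eta_n,\qquad \|\Lambda(D)\|_q\le C\eta_nM_n,\qquad \|\Omega(D,h)\|_q\le C\eta_n(h/b)^p . \tag{5.13}
$$

*For the wavelet version, with high probability, $\nu(D)$, $|\Lambda(D)|$ and $\Omega(D,h)$ are at most $(\log n)^2$ times these respective bounds. For both versions there are $s'>2$ and $B'$ such that, with high probability, $f$ and $\check f$ belong to $\mathcal F(s',a/2,B')$ and $\operatorname{sgn}\check f''(x)=\iota$.*

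**PROOF.** Fix $s'$ with $2<s'<\min(s,3)$.

For the kernel version write $D=D_0+D_1$, where $D_0=E\check f-f$. On $I'$ the Hölder norm of order $s$ of $D_0$ is bounded, and $|D_0^{(j)}|\le Cb^{s-j}$ for $j<s$. For every $j\ge0$, Rosenthal's inequality gives

$$
\|D_1^{(j)}(y)\|_q\le C(nb^{2j+1})^{-1/2}=Cb^{s-j}.
$$

On an interval $\mathcal J$ we have $\sup|v|\le|\mathcal J|^{-1}\int|v|+\int|v'|$. So the same $L^q$ bound holds for the supremum of $|D_1^{(j)}|$ over any interval of length $2b$. The supremum over $I'$ then has $L^q$ norm $O(b^{s-j-\varepsilon})$ for all $q$ and all $\varepsilon>0$. This gives the bound on $\nu(D)$.

Next, $\Omega(D_1,h)\le h^2\sup_{|y-x|\le b}|D_1^{(4)}(y)|$, whose $L^q$ norm is at most $C\eta_n(h/b)^2$. The same bound holds for $\Omega(D_0,h)$ if $s>4$. If $s\le4$ then $\Omega(D_0,h)\le Ch^{s-2}=C\eta_n(h/b)^p$.

When $h_2\le b$, the symmetry of $K$ gives $|\Lambda(D)|\le\Omega(D,h_2)$. When $h_2>b$, use Minkowski's inequality and the pointwise bound $\|D''(y)\|_q\le C\eta_n$. This proves (5.13). Interpolating between $j=2$ and $j=3$ shows that the Hölder norm of order $s'$ of $D_1$ is $O_\prec(b^{s-s'})$.

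For the wavelet version, consider only the basis functions whose supports meet $I'$. The true wavelet coefficients at level $j$ are $O(2^{-j(s+1/2)})$. By Bernstein's inequality, with high probability all the empirical coefficients at levels with $2^j\le n^{1/5}$ are within $\frac12n^{-1/2}\log n$ of their means. On this event the error in a thresholded coefficient is at most $\frac32$ times the smaller of the threshold and the absolute value of the true coefficient. When $2^j>n^{1/5}$ we have $2^{-j(s+1/2)}\le n^{-1/2}$. Hence every coefficient of $D$ at level $j$ is at most $Ce_j\log n$ in absolute value, where $e_j=\min(2^{-j(s+1/2)},n^{-1/2})$.

At each level only boundedly many basis functions are nonzero at any point. Therefore

$$
\sup_{I'}(|D|+|D''|)\le C\log n\sum_j2^{5j/2}e_j\le C\eta_n\log n,
$$

$$
\Omega(D,h)\le C\log n\sum_j2^{5j/2}e_j\min\{1,(2^jh)^2\}\le C\eta_n(h/b)^p(\log n)^2 .
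$$

To obtain the last inequality, split the sum at $2^j=1/b$ and $2^j=1/h$. The bound on $\Lambda(D)$ follows from these two bounds. The Hölder norm of order $s'$ of $D$ is at most $C\log n\sum_j2^{j(s'+1/2)}e_j$, which tends to zero.

In both versions, then, with high probability $D$ and $D''$ are uniformly $o(1)$ on $I'$, and the Hölder norm of order $s'$ of $\check f$ is bounded. Since $\int_{I'}f\le1-a/B$, the extension in Section 2.3 exists. The last assertion follows. □

Now $\beta(f)=\Lambda(f)/f''(x)$, where $\Lambda$ is linear and $|\Lambda(f)|\le Ch_2^p$. On the event in the last part of Lemma 5.4, therefore,

$$
|\beta(\check f)-\beta(f)|\le C\{|\Lambda(D)|+h_2^p\nu(D)\},\qquad \varrho(f,\check f)\le C\{\nu(D)+|\Lambda(D)|\},
$$

where $\varrho$ refers to the class $\mathcal F(s',a/2,B')$. Applying (3.2) in that class gives

$$
\|\hat G_n-G_n(\cdot|f)\|\le C\{|\Lambda(D)|+(h_2^p+r^3)\nu(D)+n^{-1}\}. \tag{5.14}
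$$

Off that event the left-hand side is at most 1. Theorem 3.2(i) and the first part of Theorem 3.4 follow from (5.14), Lemma 5.4 and (5.1).

The interval in Theorem 3.4 covers $\mu$ when $T\ge\hat v_{1-\alpha}$, that is, when $\hat G_n(T)\ge1-\alpha$. With high probability this event lies between the two events $\{G_n(T|f)\ge1-\alpha\pm CR_n(\log n)^2\}$. By (5.8) the jumps of $G_n$ are $O(n^{-1})$. So both events have probability $\alpha+O\{R_n(\log n)^2\}$. □

**5.4. *Proof of Theorem* 3.2(ii).** We use Le Cam's two-point method. If the Kullback–Leibler divergence between two distributions is at most $C$, then every test between them has an error probability of at least $e^{-C}/4$ [Tsybakov (2009), Theorem 2.2]. So it suffices to find, for each large $n$, densities $f,g\in\mathcal F$ satisfying

$$
n\int\frac{(g-f)^2}{f}\le C,\qquad|G_n(0|g)-G_n(0|f)|\ge cR_n . \tag{5.15}
$$

Let $t_0=1/(4a^3)$. For $t_0\le t\le2t_0$ define $f_t(y)=(8a)^{-1}+\frac12t(y-x)^2$ on $I$, and place the remaining mass outside $I$. Then $\beta(f_t)=0$. For $k=2,4$ fix $\omega_k\in C_c^\infty$ with $\int\omega_k=0$ and $\omega_k(u)=u^k/k!$ on $[-1,1]$. We shall take

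$$
f=f_t,\qquad g=f_t+\theta b_1^s\,\omega_k\{(\cdot-x)/b_1\},\qquad 0<\theta\le1,\quad 0<b_1\le b .
$$

If $B$ is large then both densities lie in $\mathcal F$. The first part of (5.15) holds because $nb^{2s+1}=1$. Let $c_1>0$ be a small constant, to be chosen in Case 1.

*Case 1: $r^3<c_1M_n$.* Take $t=t_0$ and $\theta=1$.

If $h_2\le b$, take $k=4$, with $b_1=h_2$ when $s\le4$ and $b_1=b$ when $s>4$. Then $\Lambda(g)=\frac12\kappa_2b_1^{s-4}h_2^2=\frac12\kappa_2\eta_nM_n$.

If $h_2>b$, take $k=2$ and $b_1=c_2b$, where $c_2\le1$ and $c_2\sup K\int|\omega_2''|\le\frac12$. Then

$$
|\Lambda(g)|=b_1^{s-2}\Bigl|\int K(u)\,\omega_2''(uh_2/b_1)\,du-1\Bigr|\ge\tfrac12b_1^{s-2}.
$$

In either situation $|\beta(g)|\ge c\eta_nM_n$, $\beta(f)=0$ and $\varrho(f,g)\le C\eta_n$, with constants that do not depend on $c_1$. By Lemma 5.3,

$$
|G_n(0|g)-G_n(0|f)|\ge\{\tfrac25+o(1)\}\phi(0)|\beta(g)|-C(r^3+\ell^2)\eta_n-Cn^{-1}.
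$$

By (5.1), $\ell^2=o(M_n)$ and $n^{-1}=o(R_n)$. So (5.15) holds if $c_1$ is small enough.

*Case 2: $r^3\ge c_1M_n$.* Here $M_n\to0$, so $h_2=o(b)$. Also $\ell^2=o(r^3)$, by (5.1). Lemma 5.3 gives, uniformly in $t$,

$$
G_n(0|f_t)=\tfrac12+\tfrac15\chi(f_t)\phi(0)+o(r^3),
$$

and $\chi(f_t)$ is a nonzero constant times $r^3t^{-6/5}$. Hence $|G_n(0|f_{2t_0})-G_n(0|f_{t_0})|\ge cr^3$.

Divide $[t_0,2t_0]$ into $\lceil t_0/\eta_n\rceil$ equal parts. At least one of them, say $[t,t']$ with $t'=t+\theta\eta_n$ and $\theta\le1$, satisfies

$$
|G_n(0|f_{t'})-G_n(0|f_t)|\ge c\,r^3\eta_n .
$$

Use this $t$ and $\theta$, with $k=2$ and $b_1=b$. Then $g=f_{t'}$ on $[x-b,x+b]$. These two densities have the same $h_0$ and $\mu$, and samples from them can be coupled so as to agree in that interval. With high probability $\hat h\le2h_0$, and then $T$ depends only on the observations in that interval. Thus $G_n(0|g)=G_n(0|f_{t'})+O(n^{-1})$, and (5.15) follows. □

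**5.5. *Proof of Theorem* 3.3.** In this section $\prec$ refers at first to the joint distribution of sample and resample. Apply Bernstein's inequality to the sample, and then conditionally to the resample, at the points of a grid with polynomially small mesh. For even $Q\in C_c^\infty$ this gives

$$
F_Q(t),\ F_Q^*(t)=f(x)\int Q+O_\prec(\ell^2),\qquad \hat f^*(y|h)=f(y)+O_\prec(\ell^2), \tag{5.16}
$$

uniformly in $|t|\le1$, $|y-x|\le C\ell$ and $|\log(h/h_0)|\le1$.

Let $\sigma_*^2$ be the conditional variance of $\hat f^*(x|\hat h)$, and recall that $\tau=\log(h_0/\hat h)$. Define

$$
Z^*=\frac{F_K^*(\tau)-F_K(\tau)}{\sigma_*},\qquad 
Y^*=\frac{F^*_{\mathcal MK}(\tau)-F_{\mathcal MK}(\tau)}{\sigma_*}-\tfrac12Z^*,
$$

$$
V^*=\frac{\hat f^{*\prime\prime}(x|h_2)}{\hat f''(x|h_2)}-1,\qquad m^*=\frac{F_{\mathcal MK}(\tau)}{\sigma_*}.
$$

Put $a_n=r^5+\ell^2=r^2(r^3+h_2^2)$. We have $V^*\prec r^{5/2}$, and so $\tau^*\equiv\log(\hat h/\hat h^*)=\frac25V^*+O_\prec(a_n)$.

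By (5.16), $nh\hat\sigma_j^*(x|h)^2=\kappa f(x)-hf(x)^2+O_\prec(\ell^2)$ for $h=\hat h$ or $\hat h^*$. The same formula, with $h=\hat h$, holds for $n\hat h\sigma_*^2$. Therefore

$$
\hat\sigma_j^*(x|\hat h)/\sigma_*=1+O_\prec(\ell^2),\qquad \hat\sigma_j^*(x|\hat h^*)/\sigma_*=1+\tfrac15V^*+O_\prec(a_n).
$$

Now $\hat f^*(x|\hat h^*)=F_K^*(\tau+\tau^*)$, and by (5.16) the second derivative of $F_K^*$ is $O_\prec(\ell^2)$. Hence

$$
T_j^*=Z^*+O_\prec(\ell^2),\qquad U_j^*=Z^*+\tfrac25V^*(Y^*+m^*)+O_\prec(a_n). \tag{5.17}
$$

By Markov's inequality these bounds also hold conditionally on $\mathcal X$, for samples in a set whose probability tends to 1.

Since $\tau\prec n^{-c_0}$, (5.16) and (5.7) give $m^*=Y_1-\iota+o_p(1)$. The covariance calculation of Lemma 5.2 applies with sample averages in place of integrals. Indeed $K''\{(x-X_i)/h_2\}=K''(0)+O(r)$ whenever $|x-X_i|\le\hat h$, and (5.16) handles the remaining averages. So the three covariance formulae in (5.7) hold, in probability, for the conditional covariances of $(Z^*,Y^*,V^*)$.

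We use the following consequence of a theorem of Zaitsev (1987); see inequality (1.1) of Berthet and Mason (2006). Consider a sum of independent centered vectors in $\mathbb R^3$, each bounded by $\epsilon$. For each $u>0$ it can be coupled with a centered Normal vector having the same covariance, so that their distance exceeds $u$ with probability at most $C\exp(-cu/\epsilon)$. We apply this conditionally, with $\epsilon=C\ell^2$ and $u=\ell^2(\log n)^2$. It shows that in (5.17) we may take $(Z^*,Y^*,V^*)$ to be conditionally Normal. This already gives (3.3).

For (3.4), write $V^*=\lambda_1Z^*+V'$ and $Y^*=\lambda_2Z^*+Y'$, with $(V',Y')$ conditionally independent of $Z^*$. Put

$$
W(z)=\tfrac25(\lambda_1z+V')(\lambda_2z+Y'+m^*).
$$

We may assume that $|m^*|\le\log n$ and $|z|\le\log n$, the tails being negligible. Then $W(z)$ and $W(Z^*)$ are $O_\prec(r^{5/2})$, and $|W(Z^*)-W(z)|\le|Z^*-z|\,O_\prec(r^{5/2})$. Apart from a set of negligible probability, the events $\{Z^*+W(Z^*)\le z\}$ and $\{Z^*+W(z)\le z\}$ can therefore differ only if $|Z^*+W(z)-z|\le n^\varepsilon r^5$. Since $Z^*$ is conditionally standard Normal and independent of $W(z)$, we deduce that for each $\varepsilon>0$,

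$$
P(U_j^*\le z|\mathcal X)=\Phi(z)-\phi(z)E\{W(z)|\mathcal X\}+O_p(n^\varepsilon a_n).
$$

Finally,

$$
E\{W(z)|\mathcal X\}=\tfrac25\{\lambda_1z(\lambda_2z+m^*)+\operatorname{cov}(V^*,Y^*|\mathcal X)-\lambda_1\lambda_2\}.
$$

Substitute $\lambda_1=\iota\chi+o_p(r^3)$, $\lambda_2=o_p(1)$, $m^*=Y_1-\iota+o_p(1)$ and $\operatorname{cov}(V^*,Y^*|\mathcal X)=-\frac12\iota\chi+o_p(r^3)$. Taking $\varepsilon$ small gives (3.4). □

**5.6. *Proof of Theorem* 3.5.** The new statistic is $T+m_0\sigma_0/\hat\sigma(x|\hat h)$, where $m_0=\{\mu-f(x)\}/\sigma_0$ is regular. By Lemma 5.1 and (5.6) it equals $m_0+Z+P^\circ+O_\prec(n^{-2})$. Here $P^\circ$ has the form (5.5), with $m-\frac12m_0$ in place of $m$.

The proof of (5.8) uses only that form and the regularity of $m$. So the new distribution function satisfies (5.8), with other polynomials having regular coefficients, and with $z-m_0$ in place of $z$ on the right-hand side. Consequently (3.2) holds for it once $C|m_0(f)-m_0(g)|$ is added to the bound.

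By (5.2) and (5.4), for a regular $A$,

$$
m_0=\tfrac12\iota+\frac{\Lambda_0(f,h_0)}{\kappa_2|f''(x)|}+\ell A,\qquad \Lambda_0(f,h)=\int\tilde K(u)\{f''(x-hu)-f''(x)\}\,du .
$$

The function $\tilde K$ is even, Lipschitz and compactly supported. For $h,h'\asymp\ell$ it follows that

$$
|\Lambda_0(f,h)|\le C\ell^p,\qquad|\Lambda_0(f,h)-\Lambda_0(f,h')|\le C\ell^{p-1}|h-h'|,\qquad|\Lambda_0(D,h)|\le C\,\Omega(D,C\ell).
$$

For the second inequality, substitute $y=hu$ and use the bound on second differences of $f''$. On the event in the last part of Lemma 5.4 we therefore have

$$
|m_0(\check f)-m_0(f)|\le C\{\Omega(D,C\ell)+(\ell^p+\ell)\varrho(f,\check f)\}.
$$

Both $(\ell/b)^p$ and $\ell^p$ are at most $M_n$. By Lemma 5.4 the right-hand side is of order $\eta_n(M_n+\ell)$. This holds in $L^q$ for the kernel version, and with high probability, up to a factor $(\log n)^2$, for the wavelet version. The argument of Section 5.3 now applies with this term added to (5.14).

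Finally, $\ell\le(\ell/b)^{6/5}$ when $s\le29/2$. In that case (5.1) gives $\ell\eta_n\le R_n$. □
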